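# Spectral Density Estimation for Graphs in $O(n/\varepsilon^2)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known algorithm that estimates the spectral density of an $n$-vertex graph to Wasserstein error $\varepsilon$, in time polynomial in $1/\varepsilon$ and independent of the number of edges, takes time $O(n\varepsilon^{-3})$. It runs a Chebyshev recurrence on an accurate sparse approximation of the graph. This work shows that accurate products are unnecessary: the recurrence is stable under much cruder products, provided they are unbiased and drawn afresh at each step. This gives an algorithm with $O(n\varepsilon^{-2})$ time and $O(n)$ memory for all $n\ge\varepsilon^{-2}$. Neither exponent in the running time can be lowered, because every adaptive algorithm needs $\widetilde\Omega(\min\{n^2,\varepsilon^{-4}\})$ queries, even on unweighted graphs. The same analysis shows that the spectral density of a population Hessian can be estimated from $\widetilde O(\varepsilon^{-2})$ single-sample Hessian-vector products, which is optimal up to logarithms.

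## 1 Introduction

The distribution of eigenvalues is a standard summary of a matrix that is too large to diagonalize. It is used to compare networks (Dong et al., 2019) and to study the loss surfaces of learned models (Ghorbani et al., 2019).

This work studies the cost of estimating it. A symmetric matrix $H\in\mathbb R^{n\times n}$ has *spectral density* $\rho_H=\frac1n\sum_i\delta_{\lambda_i(H)}$. The goal is to output a distribution $\widehat\rho$ with
$$W_1(\widehat\rho,\rho_H)\le\varepsilon,\tag{1}$$
where $W_1$ is the Wasserstein-1 distance. Our main case is the normalized adjacency matrix $N=D^{-1/2}AD^{-1/2}$ of an undirected graph with nonnegative weights $A$ and degree matrix $D$.

| Algorithm | Runtime |
|---|---|
| Kernel polynomial method with exact products | $\widetilde O(\lvert E\rvert\,\varepsilon^{-1})$ |
| Random walks (Cohen-Steiner et al., 2018) | $2^{O(1/\varepsilon)}$ |
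| Approximate products (Braverman et al., 2022) | $O(n\varepsilon^{-7})$ |
| Nuclear sparsification (Jin et al., 2024) | $O(n\varepsilon^{-3})$ |
| **This paper** | $O(n\varepsilon^{-2})$ |
| **Lower bound at $n=\varepsilon^{-2}$ (this paper)** | $\widetilde\Omega(n\varepsilon^{-2})$ |

*Table 1: Time to achieve (1) for a graph with $n\ge\varepsilon^{-2}$ vertices and edge set $E$. Tildes hide logarithmic factors.*

The algorithm of Jin et al. (2024) makes $O(n\varepsilon^{-2})$ queries, and spends a further factor $1/\varepsilon$ on processing them. This leaves two questions. Can the extra factor be removed? Could an algorithm that builds no sparsifier use polynomially fewer queries?

### 1.1 Review: Estimation with Exact Products

Let $T_j$ be the Chebyshev polynomials, and let $g$ be a vector of random signs. The kernel polynomial method (Weiße et al., 2006) computes $T_j(H)g$ for $j\le k$ by a three-term recurrence. It estimates the moment $\frac1n\operatorname{tr}T_j(H)$ by $\frac1n g^\top T_j(H)g$.

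The first $k$ moments determine $\rho_H$ to error $O(1/k)$, and the use of a single vector $g$ adds error of order $n^{-1/2}$ (Braverman et al., 2022; Musco et al., 2025). So $k=O(1/\varepsilon)$ products suffice when $n\ge\varepsilon^{-2}$. On a dense graph, the problem is the cost of each product.

### 1.2 A thought experiment: How accurate must a product be?

Take the complete graph, almost all of whose normalized eigenvalues are near zero, and keep $s$ random edges at each vertex. The eigenvalues of the sampled graph spread over an interval of width about $s^{-1/2}$. A fixed sample therefore needs $s\approx k^2$, and $k$ products with it cost $nk^3$.

Now draw a new sample for each product. The errors are martingale differences, so their variances add. If the recurrence does not amplify them, the total relative variance is $k/s$. Then $s\approx k$ suffices, and the cost is $nk^2$.

Two obstacles remain. First, the recurrence does amplify errors near the eigenvalues $\pm1$, where its characteristic roots coincide. We avoid this by running it on $N/2$. Second, with $s\approx k$ the error in the last iterate can be as large as the iterate itself. We show that this error is nearly orthogonal to $g$, so the moments are still accurate.

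### 1.3 Contributions

We answer both questions.

Theorem 1 gives an algorithm with running time $O(n\varepsilon^{-2})$ for weighted graphs. It stores $O(n)$ numbers, compared with $O(n\varepsilon^{-2})$ for a nuclear sparsifier, and its queries are non-adaptive.

Theorem 2 extends the method to any unbiased matrix-vector oracle with variance parameter $\sigma^2$. The number of calls falls from the $\sigma^2\varepsilon^{-3}$ of a fixed minibatch to $\widetilde O(\varepsilon^{-1}+\sigma^2\varepsilon^{-2})$.

Theorem 3 is a lower bound for arbitrary adaptive algorithms. It excludes both $n\varepsilon^{-2+c}$ and $n^{1-c}\varepsilon^{-2}$ queries, for every $c>0$. Its proof is the longest part of the paper. To move the spectral density, a planted signal must have nearly linear rank, and the resulting posterior need not be log-concave. We replace it by a strongly log-concave measure and show that the replacement changes almost nothing.

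### 1.4 Related Work

**Sublinear spectral density estimation.** The closest results are those in Table 1. Braverman et al. (2022) also sample their products, but bound the accumulated error in the worst case. Jin et al. (2024) show that about $n\varepsilon^{-2}$ queries are needed to build a nuclear sparsifier. That bound does not apply to algorithms that only output a density. Our recovery step is a variant of the moment matching bound of Musco et al. (2025).

**Noisy three-term recurrences.** Adams et al. (2018) proposed running the Chebyshev recurrence with independent unbiased products, and used it to obtain unbiased spectral estimates. Our estimator is of this kind. To our knowledge, no guarantee comparable to Theorem 1 or 2 was known for it. Lemma 5 separates the mean recurrence from a noise term whose variance is proportional to the squared norm of the iterate. Mean-square analyses of this type were given by Jain et al. (2018) for accelerated stochastic gradient descent, and by De Sa et al. (2018) for power iteration with momentum.

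**Lower bounds.** Jin et al. (2023) and Peng et al. (2026) prove exponential lower bounds for estimators based on random walks. Li et al. (2026) study classical and quantum algorithms under local access. Exponential bounds require exponentially large graphs, so they do not constrain the exponent of $\varepsilon$ in a running time that is linear in $n$. Related bounds are known for non-adaptive sketches of Schatten norms (Li and Woodruff, 2016) and for dequantized linear algebra (Chakrabarti et al., 2026).

Our construction uses 2-lifts (Bilu and Linial, 2006) and the resolvent method for outlier eigenvalues (Benaych-Georges and Nadakuditi, 2011). Decay of correlations for convex Gibbs measures goes back to Helffer and Sjöstrand (1994).

## 2 Main Results

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Running time counts queries and operations on real numbers.

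### 2.1 Assumptions and Definitions

We consider two kinds of access.

**(A1) Graph access.** All degrees $d_x=\sum_yA_{xy}$ are positive. In unit time we can read $d_x$, or draw a neighbor $y$ of $x$ with probability $A_{xy}/d_x$.

**(A2) Stochastic products.** The matrix $H$ is symmetric and $\|H\|\le1$. A call on a vector $v$ returns $Hv+\xi$. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2\|v\|^2$, where $\sigma$ is known.

Adjacency arrays provide (A1) for unweighted graphs. For weighted graphs, an oracle for the $i$th heaviest edge provides it, in constant expected time, after $O(n\log n)$ preprocessing. One reads the weights at ranks $1,2,4,\dots$ and rejection samples from the resulting envelope, whose mass is at most $2d_x$.

Assumption (A2) covers products with a single-sample Hessian $H_z$ when $\mathbb EH_z=H$ and $\mathbb E(H_z-H)^2\preceq\sigma^2I$.

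**Sampled product.** Under (A1), a product with batch size $s$ draws $s$ independent neighbors $y_1,\dots,y_s$ for each vertex $x$, and returns
$$\mathsf{Prod}_s(v)_x=\frac{\sqrt{d_x}}{s}\sum_{i=1}^s\frac{v_{y_i}}{\sqrt{d_{y_i}}}.\tag{2}$$
In this case we put $H=N$. Under (A2), $\mathsf{Prod}_s(v)$ is the average of $s$ calls.

**Moments.** We define $c_j=\frac1n\operatorname{tr}T_j(H/2)$.

### 2.2 Algorithm and Main Theorems

> **Algorithm 1: Stochastic Chebyshev moments**
>
> **Input:** degree $k$, batch size $s$.
> 1. Draw $g$ uniformly from $\{\pm1\}^n$. Set $v_0=g$ and $v_1=\frac12\mathsf{Prod}_s(v_0)$.
> 2. For $j=1,\dots,k-1$, set $v_{j+1}=\mathsf{Prod}_s(v_j)-v_{j-1}$, using fresh samples.
>
> **Output:** $\widehat c_j=g^\top v_j/n$ for $j=1,\dots,k$.

Lemma 7 below converts these moments into a distribution.

**Theorem 1.** *Suppose (A1) holds and $0<\varepsilon\le1/2$. Set $k=s=\lceil36/\varepsilon\rceil$, average the outputs of $R=\lceil10^4/(n\varepsilon^2)\rceil$ independent runs of Algorithm 1, and apply Lemma 7. The result satisfies (1) with probability at least $0.9$. The procedure takes time $O(n\varepsilon^{-2}+\varepsilon^{-4})$ and stores $O(n+\varepsilon^{-1})$ numbers. In particular, the time is $O(n\varepsilon^{-2})$ when $n\ge\varepsilon^{-2}$.*

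**Theorem 2.** *Suppose (A2) holds, $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-2}$. Then (1) can be achieved with probability at least $0.9$ using*
$$O\big(\varepsilon^{-1}+\sigma^2\varepsilon^{-2}\log^5(1/\varepsilon)\big)$$
*calls. Every algorithm with this guarantee needs $\Omega(\sigma^2\varepsilon^{-2})$ calls.*

**Theorem 3.** *There is a universal constant $C$ for which the following holds whenever $n_0=\min\{n,\varepsilon^{-2}\}\ge C$. Consider a randomized algorithm that makes adaptive degree, $i$th neighbor, random neighbor and vertex pair queries. If it achieves (1) with probability at least $2/3$ on every unweighted $n$-vertex graph without isolated vertices, then it makes at least $n_0^2/\log^Cn_0$ queries in the worst case.*

Taking $\varepsilon=n^{-1/2}$ gives the following.

**Corollary 4.** *If $\widetilde O(n^a\varepsilon^{-b})$ queries suffice for all $n\ge\varepsilon^{-2}$, then $2a+b\ge4$. Theorem 1 attains equality.*

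### 2.3 Discussion and Open Problems

Theorem 2 is tight up to logarithms for all $n\ge\varepsilon^{-2}$ and $\sigma^2\ge\varepsilon$. For graphs, optimality holds in the sense of Corollary 4: the upper and lower bounds meet when $n$ is within logarithmic factors of $\varepsilon^{-2}$.

We do not prove that $n\varepsilon^{-2}$ is necessary for every pair $(n,\varepsilon)$. That statement is false for constant $\varepsilon$, by Cohen-Steiner et al. (2018). The exact complexity at $\varepsilon=n^{-c}$ for $0<c<1/2$ is not determined here. We have also made no attempt to optimize logarithmic factors.

## 3 Proof Outline

**Upper bounds.** Let $U_j$ be the Chebyshev polynomials of the second kind. Put $\xi_i=\mathsf{Prod}_s(v_i)-Hv_i$, and let $\kappa_0=1/2$ and $\kappa_i=1$ for $i\ge1$.

**Lemma 5 (Mean-square stability).** *Suppose that, conditionally on the past, $\mathbb E\xi_i=0$ and $\mathbb E\|\xi_i\|^2\le\|v_i\|^2/k$. Then for $j\le k$,*
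$$v_j=T_j(H/2)g+\sum_{i<j}\kappa_iU_{j-1-i}(H/2)\,\xi_i,\qquad\mathbb E\big[\|v_j\|^2\mid g\big]\le4n.\tag{3}$$

On a graph, the moments are far more accurate than the iterates.

**Lemma 6 (Moment error).** *Under (A1) with $s=k$, we have $\mathbb E\widehat c_j=c_j$ and $\operatorname{Var}\widehat c_j\le18/n$ for all $j\le k$.*

Exact products give the bound $2/n$, so sampling loses only a constant factor.

**Lemma 7 (Recovery).** *There are explicit weights with $|\gamma_j|\le1$ and $|\gamma_{j+1}-\gamma_j|\le5/k$ for which the following holds. From any $\widehat c_1,\dots,\widehat c_k$ one can compute, in time $O(k^2)$ and memory $O(k)$, a distribution $\widehat\rho$ with*
$$W_1(\widehat\rho,\rho_H)\le\frac{18}k+2\|e\|_{L^1[0,\pi]},\qquad e(\phi)=\frac2\pi\sum_{j=1}^k\frac{\gamma_j(\widehat c_j-c_j)}{j}\sin j\phi .$$
*Moreover, $\|e\|_{L^1}^2\le2\sum_j(\widehat c_j-c_j)^2/j^2$.*

**Lower bound.** Let $m$ be large, and let $\lambda$ be a universal constant fixed in Appendix C. Put
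$$\ell=\lceil\ln m\rceil,\quad p=2\ell^2,\quad r=\lfloor m/\ell^{20}\rfloor,\quad\Delta=\lfloor m/\ell^6\rfloor,\quad\tau=\sqrt m/\ell^2,\quad\delta=\lambda/\sqrt m .$$
Let $\mathcal K$ be the symmetric convex body of matrices $V\in\mathbb R^{m\times r}$ such that $\|V\|\le2\sqrt m$ and every submatrix of at most $\Delta$ rows has norm at most $\tau$.

Arrange $p$ layers of $m$ *sites* in a cycle. Link $t$ joins layers $t$ and $t+1$, with indices modulo $p$. Independently for each $t$, draw

- a uniform sign $a_t$;
- a standard Gaussian $V_t\in\mathbb R^{m\times r}$, conditioned to lie in $\mathcal K$;
- a standard Gaussian $G_t\in\mathbb R^{m\times m}$.

Set
$$M_t=a_t\delta V_tV_{t+1}^\top,\qquad Y_t=M_t+G_t,\qquad S_t=\operatorname{sign}(Y_t),\qquad\chi=\prod_ta_t.$$
Let $M,G,Y,S$ be the symmetric $pm\times pm$ matrices that have these $(t,t+1)$ blocks and vanish outside adjacent layers. The hard graph is the 2-lift defined by $S$. The next two lemmas show that its spectrum reveals $\chi$, while queries do not.

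**Lemma 8 (Spectral separation).** *There are a universal $c>0$ and a deterministic $z_0=z_0(m)$ for which the following holds with probability $1-o(1)$. If $\chi=-1$, no eigenvalue of $S/\sqrt m$ exceeds $z_0$. If $\chi=1$, at least $r$ eigenvalues exceed $z_0+cp^{-2}$.*

**Lemma 9 (Indistinguishability).** *An algorithm that adaptively reads at most $\Delta^2/2$ entries of $Y$ guesses $\chi$ with probability at most $1/2+o(1)$.*

**Remarks.** (i) Negating $V_t$, $a_{t-1}$ and $a_t$ leaves $Y$ unchanged. Information about $\chi$ must therefore travel around the whole cycle, and a strongly log-concave posterior cannot carry it that far. (ii) An adaptive algorithm may read entire rows, or select entries that it expects to be positive. The proof treats heavily queried rows separately. For the other entries it controls the residual $Y-M$, which is fresh noise however the entries are chosen.

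## 4 Conclusion

With fresh samples at every step, $O(1/\varepsilon)$ neighbors per vertex are enough to run the Chebyshev recurrence for $1/\varepsilon$ steps. This reduces the time for graph spectral density estimation to $O(n\varepsilon^{-2})$, and an adaptive query lower bound shows that neither exponent can be reduced. The same recurrence attains the statistical rate, up to logarithms, for general stochastic matrix-vector products.

## A Appendix setup

### A.1 Organization

Appendix B proves Lemmas 5–7. Appendices C and D prove Lemmas 8 and 9. Appendix E deduces the theorems.

### A.2 Notation and standard facts

The symbols $C,c$ denote positive universal constants, and $\circ$ is the entrywise product. Sets of pairs are identified with their indicator matrices. In the lower bound, asymptotics refer to $m\to\infty$, and *overwhelming probability* means probability $1-m^{-\omega(1)}$.

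We use Gaussian concentration, net arguments, and the Hanson–Wright and matrix Bernstein inequalities as in Vershynin (2018). We also use three specific facts.

**(F1)** For $d_1\ge d_2$, all singular values of a standard Gaussian $d_1\times d_2$ matrix lie within $\sqrt{d_2}+u$ of $\sqrt{d_1}$, with probability at least $1-2e^{-u^2/2}$.

**(F2)** Let $\zeta_i$ be standard Gaussians, each independent of the past. Let $E_i$ be predictable symmetric $d\times d$ matrices with $\sum_iE_i^2\preceq\Delta I$. Then $\Pr(\|\sum_i\zeta_iE_i\|\ge u)\le2d\,e^{-u^2/(2\Delta)}$. This is the tail bound for adapted sequences of Tropp (2011), applied with $\mathbb Ee^{\theta\zeta E}=e^{\theta^2E^2/2}$.

**(F3)** Suppose a density on a convex body is proportional to $e^{-\Phi}$, where $\Phi$ is $\alpha$-strongly convex. Then $\operatorname{Var}f\le\alpha^{-1}\mathbb E\|\nabla f\|^2$ for every Lipschitz $f$ (Brascamp and Lieb, 1976).

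Apply (F1) with $u=C\sqrt{\Delta\ell}=o(\tau)$, and take a union bound over sets of rows. A standard Gaussian $V_t$ then satisfies, with overwhelming probability,
$$V_t\in\mathcal K,\qquad\|V_t^\top V_t-mI\|\le m/\ell^4.\tag{4}$$
So conditioning on $\mathcal K$ changes every probability by only $m^{-\omega(1)}$.

## B Lemmas and proofs for the upper bounds

**Proof of Lemma 5.** Both $T_j(x/2)$ and $U_j(x/2)$ satisfy $f_{j+1}=xf_j-f_{j-1}$, so the identity in (3) follows by induction.

For $|x|\le1$, write $x/2=\cos\theta$ with $\theta\in[\pi/3,2\pi/3]$. Then $|T_j(x/2)|\le1$ and
$$U_j(x/2)^2=\frac{\sin^2((j+1)\theta)}{\sin^2\theta}\le\frac43.$$
Given $g$, the terms of (3) are orthogonal in $L^2$. Hence $w_j=\mathbb E[\|v_j\|^2\mid g]$ satisfies $w_j\le n+\frac4{3k}\sum_{i<j}w_i$. It follows that $w_j\le(1+\frac4{3k})^jn\le e^{4/3}n\le4n$. ∎

**Proof of Lemma 6.** By (2), conditionally on the past, the coordinates of $\xi_i$ are independent and centered, with
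$$\mathbb E\,\xi_{i,x}^2\le\frac1s\sum_y\frac{A_{xy}}{d_y}\,v_{i,y}^2.$$
Since $\sum_xA_{xy}/d_y=1$, summing over $x$ verifies the hypothesis of Lemma 5. Put $u_i=U_{j-1-i}(N/2)g$. Then
$$\widehat c_j-c_j=\Big(\frac1ng^\top T_j(N/2)g-c_j\Big)+\frac1n\sum_{i<j}\kappa_i\,u_i^\top\xi_i.\tag{5}$$
These terms are centered and mutually orthogonal. The first has variance at most $2\|T_j(N/2)\|_F^2/n^2\le2/n$. For the others,
$$\mathbb E(u_i^\top\xi_i)^2\le\frac1s\sum_{x,y}\frac{A_{xy}}{d_y}\,\mathbb E[u_{i,x}^2v_{i,y}^2].$$

The sampled neighbors are independent of $g$. Once they are fixed, $u_{i,x}$ and $v_{i,y}$ are linear forms in $g$. Any two such forms satisfy $\mathbb E[(b^\top g)^2(b'^\top g)^2]\le3\|b\|^2\|b'\|^2$, and the coefficient vector of $u_{i,x}$ has squared norm at most $4/3$. Thus $\mathbb E[u_{i,x}^2v_{i,y}^2]\le4\,\mathbb Ev_{i,y}^2$, and
$$\mathbb E(u_i^\top\xi_i)^2\le\frac4s\,\mathbb E\|v_i\|^2\le\frac{16n}s.$$
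The total variance is at most $2/n+16j/(sn)\le18/n$. ∎

**Proof of Lemma 7.** Let $b\in\mathbb R^{k+1}$ be the unit vector with $b_i\propto\sin\frac{\pi(i+1)}{k+2}$ for $0\le i\le k$. Let $Z$ have the Fejér–Korovkin density $\frac1{2\pi}|\sum_jb_je^{\mathrm ijz}|^2$ on $[-\pi,\pi]$. Define
$$\gamma_j=\mathbb E\cos jZ=\sum_ib_ib_{i+j}.$$
Then $\gamma_j=0$ for $j>k$, and $\gamma_1=\cos\frac\pi{k+2}$. The inequality $1-\cos z\ge2z^2/\pi^2$ gives $\mathbb E|Z|\le5/k$. The stated bounds on $\gamma_j$ follow.

Let $\Theta=\arccos(X/2)$, where $X\sim\rho_H$ is independent of $Z$, and let $F$ be its distribution function. The variable $\arccos\cos(\Theta+Z)$ lies within $|Z|$ of $\Theta$ and has cosine moments $\gamma_jc_j$. Its distribution function is therefore
$$F_k(\phi)=\frac\phi\pi+\frac2\pi\sum_{j=1}^k\frac{\gamma_jc_j}j\sin j\phi,$$
and $\|F_k-F\|_{L^1}\le5/k$. The same formula with $\widehat c_j$ in place of $c_j$ gives $\widehat F=F_k+e$.

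Average $\widehat F$ over each of $k$ equal cells of $[0,\pi]$, clip the averages to $[0,1]$, and sort them. Averaging is an $L^1$ contraction, and it moves $F$ by at most $\pi/k$. Clipping and sorting do not increase the $\ell_1$ distance to a nondecreasing vector with entries in $[0,1]$.

After placing any remaining mass at $\pi$, we have a distribution within $9/k+\|e\|_{L^1}$ of the law of $\Theta$ in $W_1$. Push it forward by the 2-Lipschitz map $\phi\mapsto2\cos\phi$. The last claim of the lemma follows from Cauchy–Schwarz and Parseval. ∎

## C Proof of spectral separation

Fix $C_0\ge1$ such that an $m\times m$ matrix of independent signs has norm at most $C_0\sqrt m/2$ with overwhelming probability. Set $\lambda=\sqrt{2\pi}\,C_0$. By (4), we may take the $V_t$ to be unconditioned Gaussians.

Let $W=\operatorname{sign}(G)/\sqrt m$, so that $\|W\|\le C_0$ with overwhelming probability. Let $P=\operatorname{diag}(V_1,\dots,V_p)/\sqrt m$. Let $J_a$ be the adjacency matrix of the $p$-cycle with edge signs $a$, tensored with $I_r$.

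**Step 1: linearization.** We claim that with probability $1-o(1)$,
$$\big\|S/\sqrt m-W-2C_0PJ_aP^\top\big\|=o(p^{-2}).\tag{6}$$
Note that $2C_0PJ_aP^\top=\sqrt{2/\pi}\,M/\sqrt m$.

With probability $1-o(1)$, all entries of $M$ are at most $\beta=C\ell^{-19/2}$ in absolute value. Given such an $M$, the entries of $S-\operatorname{sign}(G)$ above the diagonal are independent and bounded, with variance $O(\beta)$. Their means are $\varphi(M_{ij})$, where $\varphi(x)=\mathbb E\operatorname{sign}(x+\zeta)$ for a standard Gaussian $\zeta$. By matrix Bernstein, the centered matrix has norm $O(\sqrt{\beta m\ell}+\ell)=o(\sqrt m\,p^{-2})$.

It remains to compare $\varphi(M)$, applied entrywise, with $\sqrt{2/\pi}\,M$. Let $\psi(x)=\varphi(x)-\sqrt{2/\pi}\,x$ on $[-\beta,\beta]$, extended continuously by constants. This function is odd and $\beta^2$-Lipschitz.

Fix $V_{t+1}$ with norm at most $2\sqrt m$, and fix unit vectors $x,y$. As a function of $V_t$, the quantity $x^\top\psi(M_t)y$ has mean zero. Its gradient in row $i$ has norm at most $|x_i|\,\delta\|V_{t+1}\|\beta^2$, so it is $2\lambda\beta^2$-Lipschitz. Gaussian concentration and nets for $x,y$ give $\|\psi(M_t)\|=O(\beta^2\sqrt m)$ for all $t$. This proves (6).

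**Step 2: traces of the resolvent.** Let $f_t(z)$ be $1/m$ times the trace of the $t$th diagonal block of $(z-W)^{-1}$. Put $\nu=m^{-1/4}$, and let $z$ be real.

For fixed $i$, resampling the entries $W_{ij}$ with $j>i$ changes $W$ by a matrix of rank at most two. The resolvent at $z+\mathrm i\nu$ then changes by a matrix of rank at most two and norm at most $2/\nu$. So $f_t(z+\mathrm i\nu)$ changes by at most $4/(m\nu)$. By the Efron–Stein inequality, its variance is $O(p/\sqrt m)$. By cyclic symmetry, its mean does not depend on $t$.

When $\|W\|\le C_0$, each $f_t$ is 1-Lipschitz on $\operatorname{Re}z\ge2C_0$. Apply Chebyshev's inequality on a grid of spacing $p^{-3}$ in $[2C_0,6C_0]$. We obtain an event of probability $1-o(1)$ on which $\|W\|\le C_0$, and on which the functions $f_t$, over all $t$ and all outcomes in the event, agree up to $O(p^{-3})$ on this interval.

Fix one of these functions and call it $f$. It is deterministic, decreasing and 1-Lipschitz, and it satisfies $(z+C_0)^{-1}\le f(z)\le(z-C_0)^{-1}$. Hence there are $z_-<z_+$ in $[2C_0,6C_0]$ with
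$$4C_0f(z_-)=1+2p^{-2},\qquad4C_0f(z_+)=1+p^{-2},\qquad z_+-z_-\ge\frac{p^{-2}}{4C_0}.$$

**Step 3: counting outliers.** For $z\in\{z_-,z_+\}$, put $\Gamma=P^\top(z-W)^{-1}P$. For a unit vector $x=(x_t)_t\in\mathbb R^{pr}$, the vector $Px$ is Gaussian and independent of $W$, with covariance $\|x_t\|^2I/m$ on layer $t$. So $x^\top\Gamma x$ has conditional mean $\sum_t\|x_t\|^2f_t(z)$. Hanson–Wright and a net give, with probability $1-o(1)$,
$$\|\Gamma-f(z)I\|=O\big(\sqrt{pr/m}+p^{-3}\big)=o(p^{-2}).$$

By Sylvester's law of inertia, the number of eigenvalues of $W+2C_0PJ_aP^\top$ above $z$ equals the number of eigenvalues above $1$ of
$$2C_0\,\Gamma^{1/2}J_a\Gamma^{1/2}=2C_0f(z)J_a+o(p^{-2}).$$
If $\chi=1$, then $J_a$ has the eigenvalue $2$ with multiplicity $r$. At least $r$ eigenvalues therefore lie above $z_+$. If $\chi=-1$, the top eigenvalue of $J_a$ is $2\cos(\pi/p)\le2(1-4p^{-2})$, so none lies above $z_-$. Together with (6), this proves Lemma 8 with $z_0=(z_-+z_+)/2$. ∎

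## D Lemmas and proofs for indistinguishability

### D.1 Two useful lemmas

**Lemma 10 (Decay of correlations).** *Let $(x_1,\dots,x_q)$ have density proportional to $e^{-\Phi}$ on a product of convex bodies, where $\Phi=\sum_j\Phi_j(x_j,x_{j+1})$. Suppose that $\Phi$ is $\alpha$-strongly convex and $\nabla\Phi$ is $\Lambda$-Lipschitz. Then for bounded $f,h$,*
$$\big|\operatorname{Cov}(f(x_1),h(x_q))\big|\le\Big(\frac{\Lambda^2}{\Lambda^2+\alpha^2}\Big)^{(q-1)/2}\|f\|_\infty\|h\|_\infty .$$

**Proof.** Put $f_j=\mathbb E[f\mid x_j]$. By the Markov property, $f_{j+1}=\mathbb E[f_j\mid x_{>j}]$. For a unit direction $w$ in the variable $x_{j+1}$,
$$\partial_wf_{j+1}=-\operatorname{Cov}(f_j,\partial_w\Phi\mid x_{>j}).$$
Applying (F3) to the conditional law gives $\operatorname{Var}(\partial_w\Phi\mid x_{>j})\le\Lambda^2/\alpha$. Hence $\|\nabla f_{j+1}\|^2\le(\Lambda^2/\alpha)\operatorname{Var}(f_j\mid x_{>j})$. Applying (F3) to the joint law now gives
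$$\operatorname{Var}f_{j+1}\le\frac{\Lambda^2}{\alpha^2}\big(\operatorname{Var}f_j-\operatorname{Var}f_{j+1}\big).$$
Rearrange, iterate, and use $\operatorname{Cov}(f,h)=\operatorname{Cov}(f_q,h)$. ∎

For a closed convex set $\mathcal B$ of matrices, define the Huber function
$$h_{\mathcal B}(B)=\tfrac12\|B\|_F^2-\tfrac12\operatorname{dist}_F(B,\mathcal B)^2.$$
It equals $\frac12\|B\|_F^2$ on $\mathcal B$.

**Lemma 11 (Truncation).** *Let $B$ be a matrix-valued quadratic map on a convex body, written as $B(V+X)=B(V)+B'(V)X+B_2(X)$. Suppose that for all $V$ in the body, all $X$ and all $\Gamma\in\mathcal B$,*
$$\|B'(V)X\|_F\le b_1\|X\|_F,\qquad|\langle\Gamma,B_2(X)\rangle|\le b_2\|X\|_F^2.$$
*Then the gradient of $V\mapsto h_{\mathcal B}(B(V))$ is $(b_1^2+2b_2)$-Lipschitz.*

**Proof.** The gradient of $h_{\mathcal B}$ is the projection onto $\mathcal B$. It is 1-Lipschitz and takes values in $\mathcal B$. So the composition has a locally Lipschitz gradient. By the chain rule, its second derivative in direction $X$ is at most $(b_1^2+2b_2)\|X\|_F^2$ in absolute value wherever it exists. ∎

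### D.2 The transcript

By averaging, we may assume that the algorithm in Lemma 9 is deterministic and never repeats a pair. When it stops, call a site *heavy* if it appeared in at least $\Delta$ queries, and *light* otherwise. Denote the two sets by $\mathcal H$ and $\mathcal L$. There are at most $\Delta^2/2$ queries, so $|\mathcal H|\le\Delta$.

We now add to the transcript every entry of $Y$ incident to a heavy site. This can only help the algorithm. The revealed pairs then consist of

- all pairs between $\mathcal H$ and $\mathcal L$ in adjacent layers, and
- a set $Q$ of light–light and heavy–heavy pairs, which has maximum degree at most $\Delta$.

Write $Q_t$ for the part of $Q$ on link $t$. For $b\in[-1,1]^p$, let $Y^b$ be $Y$ with link $t$ multiplied by $b_t$. Define $G^b$ and $M^b$ in the same way.

**Lemma 12.** *With overwhelming probability,*
$$\|G\circ Q\|\le\tau/2\qquad\text{and}\qquad\sup_{b\in[-1,1]^p}\|Y^b_{\mathcal H\mathcal L}\|\le(1+\ell^{-1})\sqrt{2m}.\tag{7}$$

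**Proof.** The matrix $G\circ Q$ is block diagonal, with one light block and one heavy block.

Let $\widehat Q$ be the set of queries made when both endpoints had appeared in fewer than $\Delta$ earlier queries. Membership in $\widehat Q$ is predictable. Given $(a,V)$, each query reveals a fresh Gaussian $G_{ij}$. Apply (F2) to the matrices $e_ie_j^\top+e_je_i^\top$, whose squares sum to at most $\Delta I$. This gives
$$\Pr\big(\|G\circ\widehat Q\|>\tau/2\big)\le2pm\,e^{-\ell^2/8}.$$
The light block of $G\circ Q$ is a principal submatrix of $G\circ\widehat Q$, so it obeys the same bound. The heavy block is $G_{\mathcal H\mathcal H}$. By (F1) on each link and a union bound over sets of at most $\Delta$ sites, its norm is $O(\sqrt{\Delta\ell})=o(\tau)$.

For the second claim, convexity lets us restrict to $b\in\{\pm1\}^p$. Fix such a $b$, a candidate set $\mathcal H$, and a unit vector $x\in\mathbb R^{\mathcal H}$. The coordinates of $x^\top G^b_{\mathcal H\mathcal L}$ are independent centered Gaussians. Their variances are at most $1$ and sum to at most $2m$. So the norm of this vector exceeds $\sqrt{2m}+u$ with probability at most $e^{-u^2/2}$.

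Take $u=C\sqrt{\Delta\ell}$ and a union bound over $b$, $\mathcal H$ and a $1/m$-net for $x$. This gives $\|G^b_{\mathcal H\mathcal L}\|\le\sqrt{2m}+o(\tau)$. Finally, the definition of $\mathcal K$ gives $\|M^b_{\mathcal H\mathcal L}\|\le2\cdot\delta\tau\cdot2\sqrt m=O(\tau)$. ∎

### D.3 A log-concave replacement for the posterior

Stack the $V_t$ into a matrix $V$. Given the transcript, the posterior density of $(a,V)$ on $\{\pm1\}^p\times\mathcal K^p$ is proportional to
$$\exp\Big(-\tfrac12\|V\|_F^2-\tfrac12\sum_{\{i,j\}\text{ revealed}}(Y_{ij}-M_{ij})^2\Big).$$
Adaptivity contributes no further factor, because each queried pair is a function of the earlier answers.

For each link $t$, and each ordered pair $(t,t')$ of adjacent layers, define
$$B_t=(Y_t-a_t\delta V_tV_{t+1}^\top)\circ Q_t,$$
$$B^\pm_{tt'}=\frac\delta2\Big(\ell\,V_{t,\mathcal H}^\top V_{t,\mathcal H}\pm\ell^{-1}\big(V_{t',\mathcal L}^\top V_{t',\mathcal L}-mI\big)\Big).$$
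Here $V_{t,\mathcal H}$ and $V_{t,\mathcal L}$ are the heavy and light rows of $V_t$. Polarization gives
$$\frac{\delta^2}2\|V_{t,\mathcal H}V_{t',\mathcal L}^\top\|_F^2=\frac{\lambda^2}2\|V_{t,\mathcal H}\|_F^2+\frac12\|B^+_{tt'}\|_F^2-\frac12\|B^-_{tt'}\|_F^2 .$$
Expand the squares on the heavy–light pairs, and recall that each layer has two neighbors. The posterior is then proportional to $e^{-\Phi_a(V)}$, where
$$\Phi_a=\underbrace{\tfrac12\|V\|_F^2+\lambda^2\|V_{\mathcal H}\|_F^2-\delta\langle V_{\mathcal H},Y^a_{\mathcal H\mathcal L}V_{\mathcal L}\rangle}_{\text{quadratic part}}+\sum_t\tfrac12\|B_t\|_F^2+\sum_{(t,t')}\Big(\tfrac12\|B^+_{tt'}\|_F^2-\tfrac12\|B^-_{tt'}\|_F^2\Big).\tag{8}$$

Define $\widetilde\Phi_a$ by replacing each term $\frac12\|B\|_F^2$ in the two sums with $h_{\mathcal B}(B)$. For $B^\pm_{tt'}$, take $\mathcal B$ to be the operator norm ball of radius $\tau$. For $B_t$, take the matrices in that ball that are supported on $Q_t$. We use this formula to define $\widetilde\Phi_a$ for all $a\in[-1,1]^p$.

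**Lemma 13.** *Suppose the transcript satisfies the second bound in (7). Then for every $a\in[-1,1]^p$, the function $\widetilde\Phi_a$ is $\alpha$-strongly convex on $\mathcal K^p$ and has a $\Lambda$-Lipschitz gradient. Here $\alpha,\Lambda>0$ are universal constants.*

**Proof.** In direction $X$, the second derivative of the quadratic part is at least
$$\|X_{\mathcal L}\|_F^2+(1+2\lambda^2)\|X_{\mathcal H}\|_F^2-2\sqrt2\,\lambda(1+\ell^{-1})\|X_{\mathcal H}\|_F\|X_{\mathcal L}\|_F .$$
Without the factor $1+\ell^{-1}$, this binary form has determinant $1$ and trace $2+2\lambda^2$. Its least eigenvalue is therefore at least $(2+2\lambda^2)^{-1}-o(1)$. The Hessian of the quadratic part also has norm $O(1)$.

We apply Lemma 11 to the other terms. Each row and column of $Q_t$ has at most $\Delta$ entries. The definition of $\mathcal K$ thus gives
$$\|(X_tV_{t+1}^\top)\circ Q_t\|_F\le\tau\|X_t\|_F,$$
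and likewise with the two layers exchanged. If $\Gamma$ is supported on $Q_t$ and $\|\Gamma\|\le\tau$, then
$$|\langle\Gamma,(X_tX_{t+1}^\top)\circ Q_t\rangle|=|\langle\Gamma,X_tX_{t+1}^\top\rangle|\le\tau\|X_t\|_F\|X_{t+1}\|_F.$$
So for $B_t$ we may take $b_1,b_2=O(\delta\tau)=O(\ell^{-2})$. For $B^\pm_{tt'}$ we may take
$$b_1=\frac\delta2\Big(2\ell\tau+\frac{4\sqrt m}\ell\Big)=\frac{3\lambda}\ell,\qquad b_2=\frac{\delta\ell\tau}2=\frac\lambda{2\ell}.$$
Each term involves two adjacent layers, and each layer occurs in $O(1)$ terms. Together they change the Hessian by $O(1/\ell)$. ∎

### D.4 Proof of Lemma 9

Five matrices are attached to link $t$, namely $B_t$, $B^\pm_{t,t+1}$ and $B^\pm_{t+1,t}$. Let $\Psi_t(a,V)$ be the largest of their operator norms, divided by $\tau$, and put $\Psi=\max_t\Psi_t$. Then $\Phi_a=\widetilde\Phi_a$ wherever $\Psi\le1$. The bounds on $b_1$ show that $\Psi$ is $O(1)$-Lipschitz in $V$.

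At the true parameters we have $B_t=G_t\circ Q_t$. Also $\|B^\pm_{tt'}\|=O(\tau/\ell)$, by (4) and the definition of $\mathcal K$. Lemma 12 therefore gives $\Psi\le1/2$ at the true parameters, with overwhelming probability.

By Markov's inequality, with probability $1-o(1)$ the transcript has two properties: it satisfies the second bound in (7), and the posterior probability of $\{\Psi>1/2\}$ is at most $1/m$. Fix such a transcript. Let $\mu_a$ and $\widetilde\mu_a$ be the probability measures on $\mathcal K^p$ with potentials $\Phi_a$ and $\widetilde\Phi_a$. Let $Z_a$ and $\widetilde Z_a$ be their normalizing constants.

**Symmetry.** Negating $V_t$, $a_{t-1}$ and $a_t$ preserves both potentials and every $\Psi_j$. These operations act transitively on the sign vectors with a given product. So for $a\in\{\pm1\}^p$, the constants $Z_a,\widetilde Z_a$ and the laws of each $\Psi_j$ and of $\Psi$ depend only on $\prod_ta_t$.

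Choose a sign vector $a$ whose product has posterior probability at least $1/2$, and a sign vector $a'$ with the opposite product. Then $\mu_a(\Psi>1/2)\le2/m$. The posterior odds of the two products are $Z_{a'}/Z_a$, so it suffices to prove $Z_{a'}\ge(1-o(1))Z_a$.

**Step 1: the replacement is accurate at $a$.** Apply (F3) to $\widetilde\mu_a$ and the function $2\Psi-1$ clipped to $[0,1]$. Its gradient vanishes almost everywhere outside $\{1/2<\Psi\le1\}$, so
$$\widetilde\mu_a(\Psi\le\tfrac12)\,\widetilde\mu_a(\Psi>1)\le C\,\widetilde\mu_a(\tfrac12<\Psi\le1).$$
The measures $\mu_a$ and $\widetilde\mu_a$ are proportional on $\{\Psi\le1\}$. Hence
$$\widetilde\mu_a(\Psi>1)\le C\,\frac{\mu_a(\frac12<\Psi\le1)}{\mu_a(\Psi\le\frac12)}=O(1/m).\tag{9}$$

**Step 2: opposite links are nearly independent.** Fix $t$ and put $t'=t+p/2$. Fold the cycle into a path by setting $x_j=(V_{t+1-j},V_{t+j})$ for $j=1,\dots,p/2$. Then $x_1$ consists of the two layers of link $t$, and $x_{p/2}$ consists of those of link $t'$. For every $b\in[-1,1]^p$, Lemmas 10 and 13 give
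$$\big|\operatorname{Cov}_{\widetilde\mu_b}(f(x_1),h(x_{p/2}))\big|\le e^{-c\ell^2}\|f\|_\infty\|h\|_\infty.\tag{10}$$
The derivative $\partial_{b_t}\widetilde\Phi_b$ depends only on $b_t$ and the layers of link $t$. It is bounded by $O(1)\cdot\|V_t\|_F\|V_{t+1}\|_F=O(m^2)$.

**Step 3: the replacement is accurate at $a'$.** Start at $b=a$ and move $b_{t'}$ to $-a_{t'}$. By (10), along this path
$$\big|\partial_{b_{t'}}\widetilde\mu_b(\Psi_t>1)\big|=\big|\operatorname{Cov}_{\widetilde\mu_b}(\mathbf 1\{\Psi_t>1\},\partial_{b_{t'}}\widetilde\Phi_b)\big|\le m^{-\omega(1)}.$$
The endpoint has the same product as $a'$. By symmetry and (9), $\widetilde\mu_{a'}(\Psi_t>1)=O(1/m)$. Summing over $t$ gives
$$\widetilde\mu_{a'}(\Psi>1)=o(1).\tag{11}$$

**Step 4: the normalizing constants agree.** By (10),
$$\big|\partial_{b_t}\partial_{b_{t'}}\log\widetilde Z_b\big|=\big|\operatorname{Cov}_{\widetilde\mu_b}(\partial_{b_t}\widetilde\Phi_b,\partial_{b_{t'}}\widetilde\Phi_b)\big|\le m^{-\omega(1)}.$$
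Negating the layers $t+1,\dots,t'$ shows that $\widetilde Z_b$ is unchanged when $b_t$ and $b_{t'}$ are both negated. In particular, it is even in $b_t$ when $b_{t'}=0$. Set the other coordinates to $1$, and integrate the mixed derivative over $b_t\in[-1,1]$ and $b_{t'}\in[0,1]$. This gives $\widetilde Z_{a'}=(1+o(1))\widetilde Z_a$.

Combining this with (11), and using twice that the potentials agree on $\{\Psi\le1\}$,
$$Z_{a'}\ge\widetilde Z_{a'}\,\widetilde\mu_{a'}(\Psi\le1)\ge(1-o(1))\widetilde Z_a\ge(1-o(1))Z_a\,\mu_a(\Psi\le1)\ge(1-o(1))Z_a.\qquad∎$$

## E Proofs of the main theorems

**Proof of Theorem 1.** By Lemma 6, each averaged moment is unbiased with variance at most $18/(Rn)$. Lemma 7 gives $\mathbb E\|e\|_{L^1}^2\le60/(Rn)$. By Markov's inequality, $\|e\|_{L^1}\le\varepsilon/4$ with probability at least $0.9$. On this event, $W_1(\widehat\rho,\rho_N)\le18/k+\varepsilon/2\le\varepsilon$.

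The running time is $O(Rnks+k^2)=O(n\varepsilon^{-2}+\varepsilon^{-4})$. Samples are discarded once used, so only $O(1)$ vectors and $O(k)$ scalars are stored. ∎

**Proof of Theorem 2.** Let $k=2^J$ be the least power of two that is at least $36/\varepsilon$. For each $K=1,2,4,\dots,k$, run Algorithm 1 with degree $K$ and batch size
$$s_K=\max\big\{1,\lceil C_1\sigma^2J^4k^2/K\rceil\big\},$$
where $C_1$ is a large constant. Use this run for the moments with $K/2<j\le K$. Since $\sigma^2/s_K\le1/K$, Lemma 5 applies. The number of calls is $\sum_KKs_K=O(k+\sigma^2k^2J^5)$.

Split each moment error as in (5), with $H$ in place of $N$. By the last bound of Lemma 7, the first terms contribute $O(n^{-1/2})$ to $\mathbb E\|e\|_{L^1}$. The noise terms of run $K$ contribute the function
$$e_K(\phi)=\frac2{\pi n}\sum_{i<K}\kappa_i\,g^\top q_{i,\phi}(H)\,\xi_i,$$
where
$$q_{i,\phi}(2\cos\theta)=\sum_{\max(i,K/2)<j\le K}\frac{\gamma_j}j\sin(j\phi)\,\frac{\sin((j-i)\theta)}{\sin\theta}.$$

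On this range of $j$, the sequence $\gamma_j/j$ has maximum modulus and total variation $O(1/K)$. For $\theta\in[\pi/3,2\pi/3]$ and $\phi\in[0,\pi]$, the partial sums of $\sin(j\phi)\sin((j-i)\theta)$ are $O(\min\{K,|\phi-\theta|^{-1}\})$. Summation by parts gives, uniformly in $i$,
$$|q_{i,\phi}(2\cos\theta)|\le w_\phi(2\cos\theta):=C\min\Big\{1,\frac1{K|\phi-\theta|}\Big\}.$$
In particular, $\int_0^\pi w_\phi(H)\,d\phi\preceq(CJ/K)\,I$.

Cauchy–Schwarz in the eigenbasis of $H$ yields $(g^\top q_{i,\phi}(H)\xi_i)^2\le(g^\top w_\phi(H)g)(\xi_i^\top w_\phi(H)\xi_i)$. Given $g$, the terms of $e_K(\phi)$ are martingale differences. Therefore
$$\mathbb E\big[|e_K(\phi)|\mid g\big]\le\frac1n\big(g^\top w_\phi(H)g\big)^{1/2}\Big(\sum_{i<K}\mathbb E\big[\xi_i^\top w_\phi(H)\xi_i\mid g\big]\Big)^{1/2}.$$
Integrate over $\phi$, apply Cauchy–Schwarz again, and use $\mathbb E[\|\xi_i\|^2\mid g]\le4n\sigma^2/s_K$. This gives
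$$\mathbb E\|e_K\|_{L^1}\le\frac{CJ\sigma}{\sqrt{Ks_K}}\le\frac C{\sqrt{C_1}\,Jk}.$$
For $C_1$ large, the sum over $K$ is at most $\varepsilon/80$.

Since $n\ge\varepsilon^{-2}$, averaging a constant number of independent repetitions reduces the $O(n^{-1/2})$ term to $\varepsilon/80$ as well. It does not increase the bound on the noise terms. Markov's inequality and Lemma 7 complete the upper bound.

For the lower bound, take $H=\pm2\varepsilon I$, and let each call return $(\pm2\varepsilon+\sigma\zeta)v$ with a fresh standard Gaussian $\zeta$. The two densities are $4\varepsilon$ apart, so achieving (1) identifies the sign. Each call contributes at most $8\varepsilon^2/\sigma^2$ to the Kullback–Leibler divergence between the transcripts. Pinsker's inequality then forces $\Omega(\sigma^2/\varepsilon^2)$ calls. ∎

**Proof of Theorem 3.** Choose the largest $m$ with $m\ell^{54}\le n_0$, and draw $S$ as in Section 3. Its 2-lift has vertices $(i,b)$, where $i$ is a site and $b\in\{\pm1\}$. It joins $(i,b)$ to $(j,bS_{ij})$ for every site $j$ in an adjacent layer.

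This graph is $2m$-regular on $2pm$ vertices. Splitting vectors into their even and odd parts in $b$ shows that its normalized spectrum consists of the eigenvalues of $S/(2m)$, together with a fixed multiset.

Take $\lfloor n/(4pm)\rfloor$ identical copies of the lift, and join the remaining vertices into a path. The copies cover between a quarter and a half of the vertices. List neighbors in order of their sites. Each permitted query can then be answered by reading at most one entry of $Y$.

Consider the 1-Lipschitz test function $x\mapsto\max\{0,\,x-z_0/(2\sqrt m)\}$. On the event of Lemma 8, its integral against $\rho_N$ equals a known constant if $\chi=-1$. If $\chi=1$, it exceeds that constant by at least
$$\frac14\cdot\frac r{2pm}\cdot\frac{cp^{-2}}{2\sqrt m}=\Omega\Big(\frac1{\ell^{26}\sqrt m}\Big)\ge\Omega\Big(\frac\ell{\sqrt{n_0}}\Big).$$
This is greater than $2\varepsilon$ when $n_0$ is large, because $\varepsilon\le n_0^{-1/2}$.

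An algorithm that achieves (1) with probability $2/3$ therefore determines $\chi$ with probability $2/3-o(1)$. By Lemma 9, it makes more than $\Delta^2/2\ge n_0^2/\log^Cn_0$ queries. ∎
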